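# Fast Policy Regret for Online Gain Learning in Score-Driven Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain of a score-driven filter affects every later state and score, so cumulative predictive loss need not be convex in it. Mirror-descent bounds for gain learning avoid this difficulty by evaluating the comparator from the learner's own state. We compare with the complete counterfactual filter instead. For stable scalar filters with regular scores and curved conditional risk, we construct a randomised gain policy with expected policy regret $O(\log N+N^{1/3}V^{2/3})$ over $N$ dates. The bound holds against every gain path of total variation $V$ in a fixed interior part of the admissible interval. The policy uses only admissible gains and knows neither $N$ nor $V$. In the Gaussian location model this rate is optimal up to a constant factor, while every deterministic gain policy has linear worst-case policy regret. The upper bound also covers Student-$t$ volatility filters, without moment conditions on the data.

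## 1. Introduction

A score-driven filter [8, 12] moves a time-varying parameter along the scaled score of its predictive density. Kullback–Leibler arguments justify this direction [6]. The length of the move is set by a coefficient called the gain, which accelerated score-driven models allow to vary over time [7].

Lillo, Livieri and Palmari [15] treat the choice of gain as an online learning problem. Their main theorem bounds the dynamic regret of mirror descent. With steps proportional to $t^{-1/2}$, the bound is $O(\sqrt N(1+V))$ for a comparator of variation $V$. This regret is *local*: at each date, the comparator's gain is applied to the learner's state and score. As they point out, it does not compare the learner with the filter that the comparator would itself have produced. That comparison is called *policy regret* [2]. It is what an empirical study measures when it sets an adaptive filter against a constant-gain filter.

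For stable scalar filters with curved risk, we strengthen both the benchmark and the rate. The paper makes three contributions.

1. *An obstruction for deterministic gains.* In the stable Gaussian location model, every deterministic gain policy has linear policy regret against a constant gain on some data sequence. The local bound of [15] therefore cannot be upgraded by a sharper analysis of the same recursion.
2. *Aggregation through the gain alone.* A randomised gain can compete with any countable family of interior gain rules. The cost is proportional to the negative log prior weight of a rule, plus its squared gain increments. Against finitely many constant gains, expected policy regret is bounded in $N$.
3. *The optimal dynamic policy regret.* One policy attains $O(\log N+N^{1/3}V^{2/3})$ for all $N$ and $V$, and we prove a matching lower bound.

For losses without memory, the optimal dynamic regret is $\sqrt{N(1+V)}$ under convexity [23]. Under curvature it is $1+N^{1/3}V^{2/3}$ up to logarithms [3, 24], with recent refinements in [14, 19, 20]. Applied to the one-step gain loss, these results improve the local bound only.

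Dynamic policy-regret bounds are available when the counterfactual loss is convex in the policy parameter [4, 16, 25], which can fail here even in the Gaussian model. Without that convexity, Lin et al. [16] bound a gradient-norm criterion, and general methods for global regret give rates of order $\sqrt N$ against fixed policies [1, 5, 10]. Livieri and Palmari [17] derive the exact derivative of the filter loss with respect to a gain rule, together with a regret bound for learning from its truncation. Such gradient rules are deterministic, so our obstruction applies to them.

The closest fast-rate result is due to Xu [21]. He tracks an average of counterfactual trajectories, and uses the Jensen gain from averaging to pay for learning and tracking; see also [13]. We use the same accounting. His systems, however, are linear with unconstrained additive inputs. A gain is bounded and multiplies a score that may vanish, so the average trajectory is generally unreachable. Overcoming this is the main new step. To our knowledge, no earlier result gives policy regret below $\sqrt N$ for this non-convex gain problem, even when $V=0$.

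Section 2 sets up the problem and Section 3 gives the obstruction. Section 4 constructs the policy, Section 5 states the regret bounds, and Section 6 concludes. All proofs are in Appendix A.

## 2. A counterfactual gain problem for score-driven filters

Each gain path generates its own states and scores from the same observations. This section defines the resulting benchmark and the class of filters that we study.

**Notation and conventions.** The observations $(y_t)_{t\ge1}$ generate the filtration $(\mathcal F_t)$. The conditional law of $y_t$ given $\mathcal F_{t-1}$ is $\widetilde Q_t$, and $\mathsf E_{t-1}$ denotes integration against it. A fixed data sequence is a special case. The working density $p(y\mid\lambda)$ may be misspecified. The expectation $\mathsf E$ covers both the data and the learner's random draws.

### 2.1. Setting and assumptions

The state $\lambda$ is scalar. Given a scaling rule $S$, an intercept $c$ and a persistence $B$, put

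$$
\ell_t(\lambda)=-\log p(y_t\mid\lambda),\qquad d_t(\lambda)=-S(\lambda)\ell_t'(\lambda),\qquad F_t(\lambda,a)=c+B\lambda+a\,d_t(\lambda).
$$

Admissible gains form an interval $\mathcal A=[\alpha_L,\alpha_H]$. Fix $0<\varepsilon<(\alpha_H-\alpha_L)/2$, and let $\mathcal A_\varepsilon=[\alpha_L+\varepsilon,\alpha_H-\varepsilon]$. From a fixed initial state $\lambda_1$, a gain path $\gamma$ generates the filter

$$
\lambda_1^\gamma=\lambda_1,\qquad \lambda_{t+1}^\gamma=F_t(\lambda_t^\gamma,\gamma_t).
$$

The states reachable at each date form compact intervals, given by $\Lambda_1=\{\lambda_1\}$ and $\Lambda_{t+1}=F_t(\Lambda_t\times\mathcal A)$.

**Assumption 2.1 (Stable filter with curved risk).** There are $K\ge1$ and $\varrho\in(0,1)$ such that the following holds almost surely for every $t$. The functions $\ell_t$ and $d_t$ are twice continuously differentiable near $\Lambda_t$, and on $\Lambda_t$:

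- (i) $|B+a\,d_t'|\le\varrho$ for every $a\in\mathcal A$;
- (ii) $|d_t|,|d_t'|,|d_t''|,|\ell_t''|\le K$ and $|\ell_t'|\le K|d_t|$;
- (iii) the set $\{\lambda\in\Lambda_t:|d_t(\lambda)|\le u\}$ has Lebesgue measure at most $Ku$ for every $u>0$;
- (iv) $\mathsf E_{t-1}[\ell_t''(\lambda)]\ge1/K$.

Condition (i) is the usual contraction condition, and the last inequality in (ii) holds when $S\ge1/K$. Condition (iii) prevents the score from being flat at zero. Condition (iv) asks for curvature of the conditional risk in the *state*. Nothing is assumed about convexity of the counterfactual loss in the gain.

**Example 2.2 (Gaussian location model).** Take the working law $\mathcal N(\lambda,1)$ with $S=1$ and $c=\lambda_1=0$, and suppose $|B-a|\le\varrho<1$ on $\mathcal A$. This includes $B=1$ with $\mathcal A=[0.02,0.80]$. Let $\mathcal D$ be the set of sequences with $|y_1|\le1$ and $|y_{t+1}-By_t|\le1$ for all $t$. Forecast errors satisfy

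$$
y_{t+1}-\lambda^\gamma_{t+1}=(B-\gamma_t)(y_t-\lambda^\gamma_t)+(y_{t+1}-By_t).\tag{1}
$$

For data in $\mathcal D$, it follows that $d_t(\lambda)=y_t-\lambda$ is bounded by $1/(1-\varrho)$ on $\Lambda_t$. Assumption 2.1 therefore holds uniformly over $\mathcal D$.

**Example 2.3 (Student-$t$ volatility model).** Let $\lambda$ be the log squared scale, with $\nu$ degrees of freedom and $S=1$. Writing $b=y_t^2/(\nu e^\lambda+y_t^2)$, we have

$$
d_t=\tfrac{\nu+1}{2}b-\tfrac12,\qquad \ell_t''=-d_t'=\tfrac{\nu+1}{2}b(1-b).
$$

Suppose $0\le B<1$, $\alpha_L\ge0$ and $\alpha_H(\nu+1)/8<1+B$. Then (i) and (ii) hold, and all $\Lambda_t$ lie in one bounded interval. For $y_t\ne0$, $d_t$ is a translate of one strictly decreasing function with a simple zero. For $y_t=0$ it equals $-1/2$. This gives (iii). Condition (iv) holds if, for some $R>1$, the conditional probability of $\{1/R\le|y_t|\le R\}$ is always at least $1/R$.

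### 2.2. Gain policies and policy regret

**Definition 2.4 (Gain policy).** A *deterministic* gain policy chooses $\alpha_t\in\mathcal A$ as a function of $y_1,\dots,y_t$. A *randomised* gain policy may also use random draws that are independent of the entire data sequence. In both cases the learner's state follows $\lambda_{t+1}=F_t(\lambda_t,\alpha_t)$.

The policy regret against $\gamma$, and the variation of $\gamma$, are

$$
\operatorname{Reg}_N(\gamma)=\sum_{t=1}^N\{\ell_t(\lambda_t)-\ell_t(\lambda_t^\gamma)\},\qquad V_N(\gamma)=\sum_{t=2}^N|\gamma_t-\gamma_{t-1}|.
$$

The local regret of [15] has $F_{t-1}(\lambda_{t-1},\gamma_{t-1})$ in place of $\lambda_t^\gamma$.

## 3. The vanishing score as an obstruction

When the learner's score is zero, its gain has no effect. Filters in other states have non-zero scores and can still steer. The state of a deterministic learner is a function of past data, so some data sequence produces this event repeatedly.

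**Theorem 3.1 (Linear policy regret of deterministic gains).** In Example 2.2 there are $c_0>0$ and two constant gains $\gamma_+,\gamma_-\in\mathcal A_\varepsilon$ with the following property. For every deterministic gain policy, even one with unrestricted real gains, some sequence in $\mathcal D$ gives

$$
\max\{\operatorname{Reg}_N(\gamma_+),\operatorname{Reg}_N(\gamma_-)\}\ge c_0N-1/c_0\qquad\text{for all }N.
$$

See Appendix A.1 for the proof.

On every sequence in $\mathcal D$, projected mirror descent has local regret $O(\sqrt N)$ against constant gains. Small local regret is thus compatible with linear policy regret.

## 4. Randomised aggregation of adaptive gains

We now construct a policy that avoids the obstruction. Let $(\gamma^i)$ be a countable family of deterministic gain policies with values in $\mathcal A_\varepsilon$, which we call *pilots*. Pilot $i$ has states $\lambda_t^i$ and prior weight $\pi_i>0$, where $\sum_i\pi_i=1$.

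Fix $\theta\in(0,1/2]$, and set $\tau=\theta^3$ and $\eta=\theta^4$. Start with $w_1=\pi$ and two independent indices $I_1,I_1'\sim\pi$. After observing $y_t$, the learner takes four steps.

1. *Reweight.* With $\gamma_0^i=\gamma_1^i$, put
$$
m_t(i)=\ell_t(\lambda_t^i)+(\gamma_t^i-\gamma_{t-1}^i)^2,\qquad w_{t+1}(i)\propto w_t(i)e^{-\eta m_t(i)}.
$$

2. *Switch.* Draw $k\sim w_{t+1}$. Set $I_{t+1}=k$ with probability $\big(1-e^{-\eta\{m_t(I_t)-m_t(k)\}}\big)_+$, and $I_{t+1}=I_t$ otherwise. Update $I_t'$ in the same way with independent draws.

3. *Aim.* Writing $i=I_{t+1}$ and $i'=I_{t+1}'$, form
$$
\hat x_t=(1-\tau)\lambda_t^i+\tau\lambda_t^{i'},\qquad \bar g_t=(1-\tau)\gamma_t^i+\tau\gamma_t^{i'},\qquad x_{t+1}=(1-\tau)\lambda_{t+1}^i+\tau\lambda_{t+1}^{i'}.
$$
The target is $x_{t+1}$, and its *defect* is $r_t=x_{t+1}-F_t(\hat x_t,\bar g_t)$.

4. *Correct and dither.* Let $e_t=d_t(\lambda_t)$ be the learner's scaled score, and call the event $\mathcal S_t=\{|r_t|>\varepsilon|e_t|/2\}$ a *stall*. Draw $U_t$ uniformly on $[-1,1]$. With $0/0=0$, play
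$$
\alpha_t=\bar g_t+\frac{r_t\mathbf 1_{\mathcal S_t^c}+A_tU_t}{e_t},\qquad A_t=\min\Big\{\frac{\varepsilon|e_t|}{2},\ \theta^2|\lambda_{t+1}^{i'}-\lambda_{t+1}^i|\Big\}.\tag{2}
$$

Since $\bar g_t\in\mathcal A_\varepsilon$ and $|\alpha_t-\bar g_t|\le\varepsilon$, the gain is admissible. Step 2 is a lazy sampler for exponential weights in the spirit of [10], in the pairwise form of proportional imitation [18]. Dither is a classical device in nonlinear control [22].

**Proposition 4.1 (Oracle inequality for gain policies).** Under Assumption 2.1 there is a choice of $\theta$, depending only on $K,\varrho,\mathcal A,\varepsilon$, such that for every $N$,

$$
\mathsf E\sup_i\Big\{\operatorname{Reg}_N(\gamma^i)-\sum_{t=2}^N(\gamma_t^i-\gamma_{t-1}^i)^2-\frac1\eta\log\frac1{\pi_i}\Big\}\le1.
$$

See Appendix A.2 for the proof.

The powers of $\theta$ reflect the structure of that proof. Every term is measured against the cumulative squared distance between the two sampled pilots. Moving a fraction $\tau$ from one pilot towards the other earns order $\theta^3$ by curvature. Learning, switching and dither each cost order $\theta^4$.

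Stalls could cost order $\theta^3$ and cancel the benefit. However, dither of size $\theta^2$ is much larger than the defect, which makes a stall unlikely. A long run of small scores can exhaust the dither, but during such a run the two pilots contract towards each other. These two facts reduce the cost of stalls to $o(\theta^3)$.

Proposition 4.1 gives expected policy regret $O(1+\log M)$ against $M$ constant gains in $\mathcal A_\varepsilon$. The pilots may also be adaptive. For example, projected mirror descent on $\mathcal A_\varepsilon$ with steps of order $t^{-1/2}$ has squared increments summing to $O(\log N)$. If it is included as a pilot, the learner's expected loss exceeds that of the mirror-descent filter by at most $O(\log N)$.

## 5. Benchmarks and dynamic policy regret for gain learning

To compete with moving gains, we need pilots that approximate every path of small variation. Unbiased rounding makes the approximation error second order. Unbiased random comparators are used for dynamic regret in [19], and our code relies on the familiar sparsity of Haar coefficients under bounded variation [9].

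**Proposition 5.1 (Unbiased rounding of gain paths).** There is a countable family of non-random paths $\gamma^i$ in $\mathcal A_{\varepsilon/2}$, with a prior $\pi$, that has the following property. For every $N\ge2$ and $\gamma\in\mathcal A_\varepsilon^N$, there is a random index $\iota$ such that $\mathsf E\gamma_t^\iota=\gamma_t$ for $t\le N$ and

$$
\mathsf E\Big[\sum_{t=1}^N(\gamma_t^\iota-\gamma_t)^2+\log\frac1{\pi_\iota}\Big]\le C\big\{\log N+N^{1/3}V_N(\gamma)^{2/3}\big\}.
$$

Here $C$ depends only on $\mathcal A$ and $\varepsilon$.

See Appendix A.3.1 for the proof.

**Theorem 5.2 (Dynamic policy regret of randomised gains).** Suppose Assumption 2.1 holds. Run the policy of Proposition 4.1 with margin $\varepsilon/2$ and the pilots of Proposition 5.1. There is a constant $C$, depending only on $K,\varrho,\mathcal A,\varepsilon$, such that for every $N\ge2$,

$$
\mathsf E\sup_{\gamma\in\mathcal A_\varepsilon^N}\Big\{\operatorname{Reg}_N(\gamma)-C\,N^{1/3}V_N(\gamma)^{2/3}\Big\}\le C\log N.
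$$

See Appendix A.3.2 for the proof.

The supremum is inside the expectation, so the comparator may be chosen with hindsight. The bound on average policy regret vanishes whenever $V_N=o(N)$. The local bound of [15] with its $t^{-1/2}$ schedule requires $V_N=o(\sqrt N)$.

**Corollary 5.3 (Kullback–Leibler form).** In the setting of Theorem 5.2, let $\gamma_t\in\mathcal A_\varepsilon$ be $\mathcal F_t$-measurable, and write $P_\lambda$ for the working law. If the divergences below are almost surely finite, then

$$
\sum_{t=1}^N\mathsf E\big[\mathsf{KL}(\widetilde Q_t,P_{\lambda_t})-\mathsf{KL}(\widetilde Q_t,P_{\lambda_t^\gamma})\big]\le C\big\{\log N+N^{1/3}(\mathsf EV_N(\gamma))^{2/3}\big\}.
$$

See Appendix A.3.3 for the proof. Neither term in Theorem 5.2 can be reduced.

**Theorem 5.4 (Matching lower bound).** In Example 2.2 there is $c_1>0$ with the following property. For every $N\ge2$, every $V\in[0,N]$ and every randomised gain policy, there are a sequence in $\mathcal D$ and a path $\gamma\in\mathcal A_\varepsilon^N$ such that $V_N(\gamma)\le V$ and

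$$
\mathsf E\operatorname{Reg}_N(\gamma)\ge c_1\big(\log N+N^{1/3}V^{2/3}\big).
$$

See Appendix A.3.4 for the proof.

**Remark 5.5 (Scope).** The stronger benchmark comes with hypotheses that the local theorem of [15] does not need. These are Assumption 2.1, a scalar state, and a margin between the comparator's gains and the boundary of $\mathcal A$. If a diagonal-gain model separates into $k$ scalar filters with additive losses, the theorem applies to each coordinate. Hölder's inequality then gives $O(k\log N+(kN)^{1/3}V^{2/3})$ for $\ell_1$ variation $V$. Coupled multivariate filters are not covered.

**Remark 5.6 (Computation).** The constants are not optimised, and we do not claim an efficient implementation for moving comparators. For constant comparators and known $N$, a grid of $O(\sqrt N)$ constant-gain pilots suffices, by (A.10) below.

## 6. Conclusion

A score-driven filter can compete with its counterfactual versions at the rate $\log N+N^{1/3}V^{2/3}$ by choosing its gain alone. In the Gaussian location model this is the minimax rate for randomised policies, whereas the minimax rate for deterministic policies is linear. Fast rates for comparators on the boundary of the gain interval, and for coupled multivariate filters, remain open.

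## Appendix A. Proofs

### A.1. Proofs for Section 3: the obstruction

*Proof of Theorem 3.1.* Let $\gamma_0$ be the midpoint of $\mathcal A$. Put $a=B-\gamma_0\in(-1,1)$ and $\gamma_\pm=\gamma_0\pm\delta$, where $\delta\in(0,1]$ will be small.

*Step 1: coordinates.* Write the forecast errors of the filters $\gamma_\pm$ as $r_t\mp\delta x_t$, and that of the learner as $r_t+\delta^2m_t$. The pair $(x_t,m_t)$ is determined before $y_t$ arrives, so choosing $y_t$ amounts to choosing $r_t$. By (1),

$$
x_{t+1}=ax_t+r_t,\qquad y_{t+1}-By_t=r_{t+1}-ar_t-\delta^2x_t.\tag{A.1}
$$

The regret at date $t$, averaged over the two comparators, is

$$
\tfrac12(r_t+\delta^2m_t)^2-\tfrac12(r_t^2+\delta^2x_t^2)\ge\delta^2\big(r_tm_t-\tfrac12x_t^2\big).
$$

Call $r_tm_t-x_t^2/2$ the *reward*. A *pause* is the choice $r_t=-\delta^2m_t$, which makes the learner's score zero. After a pause, (1) gives $m_{t+1}=am_t-x_t$ whatever gain is played.

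The substitution $(x_t,m_t,r_t)\mapsto(-1)^t(x_t,-m_t,-r_t)$ preserves rewards and pauses, and changes $a$ to $-a$ in the recursions for $x$ and $m$. We may therefore take $a\ge0$.

*Step 2: an elementary inequality.* We claim that some integer $j\ge1$ satisfies

$$
f_j(a):=a^{j-1}\{2j(1-a^2)-a\}>1.
$$

For $a<1/2$, take $j=1$. Otherwise choose $j\ge2$ with $(j-1)/j\le a\le j/(j+1)$. On this interval $f_j$ is positive and log-concave, so it suffices to check the endpoints. Put

$$
h_j=\frac{3-2/(j+1)}{(1+1/j)^j}.
$$

At the right endpoint $f_j=h_j$, and at the left endpoint $f_j>h_{j-1}$. Now $h_1=1$, and $h_j>1$ for $j\ge2$. This follows by direct evaluation for $j\le6$, and from $e<11/4$ for $j\ge7$.

*Step 3: episodes.* Initially $x_1=m_1=0$, and choosing $r_1=1$ gives $x_2=1$. We divide later dates into episodes that start and end with $|x|=1$. By sign symmetry, consider an episode starting at $(x,m)=(1,m)$.

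A *long episode* pauses for $j$ dates and then chooses $r$ so that the next $x$ is $-1$. Its total reward is a polynomial in $(\delta,m)$. At $\delta=0$, the state after $i$ pauses is $(a^i,a^im-ia^{i-1})$, so the total reward is

$$
(1+a^{j+1})(ja^{j-1}-a^jm)-\frac{1-a^{2j+2}}{2(1-a^2)}.
$$

When $(1-a)|m|\le1/2$, this is at least

$$
\frac{1+a^{j+1}}{2(1-a^2)}\{f_j(a)-1\}>0.
$$

By continuity we can fix $\kappa,\delta>0$ so that $\gamma_\pm\in\mathcal A_\varepsilon$ and the following holds. Whenever $(1-a)|m|\le1/2+\kappa$, a long episode earns at least $\kappa$ and keeps $|r|,|x|\le3$.

If instead $(1-a)|m|>1/2+\kappa$, use a one-date episode with $r=\operatorname{sign}(m)-a$. It ends with $|x|=1$ and earns $|m|-am-1/2\ge\kappa$.

Every episode thus earns at least $\kappa$ within $j+1$ dates, and an unfinished episode loses a bounded amount. The average of the two regrets therefore grows linearly. By (A.1), $|y_{t+1}-By_t|\le9$. To obtain data in $\mathcal D$, apply the construction to the policy $y\mapsto\alpha(y/9)$ and divide the resulting data by $9$. This divides regret by $81$. ∎

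### A.2. Proofs for Section 4: the oracle inequality

*Proof of Proposition 4.1.* Constants $C,C_1,C_2$ depend only on $K,\varrho,\mathcal A,\varepsilon$. In particular, they do not depend on $\theta$ or $N$.

By (i) and (ii), each $\Lambda_t$ has length at most $K(\alpha_H-\alpha_L)/(1-\varrho)$, and $|\ell_t'|\le K^2$ on it. Subtracting $\ell_t(\min\Lambda_t)$ from $\ell_t$ changes neither the policy nor the regret, so we may assume that losses are bounded.

Write the states of the sampled pilots before and after switching as

$$
\mu_t=\lambda_t^{I_t},\qquad\mu_t'=\lambda_t^{I_t'},\qquad\hat\mu_t=\lambda_t^{I_{t+1}},\qquad\hat\mu_t'=\lambda_t^{I_{t+1}'}.
$$

Define the state gaps, the jump size and the gain gap by

$$
z_t=\mu_t'-\mu_t,\quad \hat z_t=\hat\mu_t'-\hat\mu_t,\quad j_t=|\hat\mu_t-\mu_t|+|\hat\mu_t'-\mu_t'|,\quad \Gamma_t=\gamma_t^{I_{t+1}'}-\gamma_t^{I_{t+1}}.
$$

All four are bounded. With $x_1=\lambda_1$, we have $x_t=\mu_t+\tau z_t$, and both $|\hat x_t-x_t|$ and $|\hat z_t-z_t|$ are at most $j_t$. The tracking error is $\Delta_t=\lambda_t-x_t$, and $\Delta_1=z_1=0$.

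For a process $X$, put $\|X\|^2=\sum_{t=1}^N\mathsf EX_t^2$. Convolution with $(\varrho^k)_{k\ge0}$ multiplies this norm by at most $1/(1-\varrho)$. Let

$$
P=\sum_{t=1}^N\mathsf E\big(\gamma_t^{I_t}-\gamma_{t-1}^{I_t}\big)^2,\qquad Z=1+\|z\|^2+P.
$$

Since $z_{N+1}$ is bounded, we also have $\sum_{t\le N}\mathsf Ez_{t+1}^2\le CZ$.

We use three pathwise relations:

$$
|z_{t+1}-\Gamma_td_t(\hat\mu_t)|\le\varrho|z_t|+j_t,\tag{A.2}
$$

$$
|r_t|\le C\tau\big(|\Gamma_t||\hat z_t|+\hat z_t^2\big)\le C\tau(|z_t|+j_t),\tag{A.3}
$$

$$
\Delta_{t+1}=F_t(\lambda_t,\bar g_t)-F_t(\hat x_t,\bar g_t)-r_t\mathbf 1_{\mathcal S_t}+A_tU_t.\tag{A.4}
$$

The first follows from (i), and the third from (2). For the second, let $\phi(u)=F_t(\hat\mu_t+u\hat z_t,\gamma_t^{I_{t+1}}+u\Gamma_t)$. Then $r_t=(1-\tau)\phi(0)+\tau\phi(1)-\phi(\tau)$, and (ii) gives $|\phi''|\le C(|\Gamma_t||\hat z_t|+\hat z_t^2)$.

*Step 1: learning and switching.* Condition on the data, and put $\psi_i=w_{t+1}(i)/w_t(i)$. The function $m_t$ is bounded, so $\psi_i\le C$. If $I_t\sim w_t$, then for $i\ne k$,

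$$
\Pr(I_t=i,\ I_{t+1}=k)=w_t(i)w_t(k)(\psi_k-\psi_i)_+\le C\eta\,w_t(i)w_t(k)|m_t(i)-m_t(k)|.\tag{A.5}
$$

The net flow into $k$ is $w_t(k)\sum_iw_t(i)(\psi_k-\psi_i)=w_{t+1}(k)-w_t(k)$. By induction, $I_t$ and $I_t'$ are independent with law $w_t$, given the data.

Put $\chi_t=m_t(I_t)-m_t(I_t')$. Since $\ell_t$ is Lipschitz and gain increments are bounded, $\|\chi\|^2\le CZ$. By (A.5), $\mathsf Ej_t\le C\eta\,\mathsf E|z_t\chi_t|$. Cauchy–Schwarz and boundedness of $j_t$ give

$$
\sum_{t\le N}\mathsf Ej_t+\|j\|^2\le C\theta^4Z.\tag{A.6}
$$

A centred variable $X$ with $|X|\le C$ satisfies $\log\mathsf Ee^{-\eta X}\le C\eta^2\,\mathsf EX^2$. Apply this to the centred $m_t$ under $w_t$, whose variance is half the conditional mean of $\chi_t^2$. Telescoping the normalising constants of the weights yields

$$
\sum_{t\le N}\mathsf E\ell_t(\mu_t)+P\le\mathsf EM_N+C\theta^4Z,\qquad M_N:=\inf_i\Big\{\sum_{t\le N}m_t(i)+\frac1\eta\log\frac1{\pi_i}\Big\}.\tag{A.7}
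$$

*Step 2: mean-square tracking.* By (A.3) and (A.4),

$$
|\Delta_{t+1}|\le\varrho|\Delta_t|+Cj_t+C\theta^3|z_t|+\theta^2|z_{t+1}|.
$$

With (A.6), this gives $\|\Delta\|^2\le C\theta^4Z$. The process $b_t=j_t+\tau|z_t|+|\Delta_t|$ therefore satisfies $\|b\|^2\le C\theta^4Z$. Also $|\hat\mu_t-\lambda_t|\le b_t$.

*Step 3: stalls carry little of the disagreement.* Define

$$
Y_t=|z_t|\mathbf 1_{\mathcal S_t},\qquad H(u)=\sum_{t\le N}\mathsf E\big[z_t^2\,\mathbf 1\{|e_t|\le u|z_t|\}\big]\le Z.
$$

On $\mathcal S_t$, (A.3) shows that either $|z_t|\le j_t$ or $|e_t|\le C_1\theta^3|z_t|$. Hence $\|Y\|^2\le\|j\|^2+H(C_1\theta^3)$.

Fix an integer $n\ge1$ and $u>0$ with $nu\le\theta^2$. The date-$1$ term of $H(u)$ is zero. For $t<N$, we split the date-$(t+1)$ term into two cases, and may assume $z_{t+1}\ne0$.

Suppose first that $|e_t|\ge nu|z_{t+1}|$. Then $A_t\ge nu|z_{t+1}|/C$. Condition on the data, both index chains and $U_1,\dots,U_{t-1}$. These determine $e_t$, $z_{t+1}$, $A_t$ and the function $d_{t+1}$, and they are independent of $U_t$. The state $\lambda_{t+1}$ is then uniform on a subinterval of $\Lambda_{t+1}$ of length $2A_t$. By (iii), the conditional probability that $|e_{t+1}|\le u|z_{t+1}|$ is at most $C/n$. This case contributes at most $CZ/n$ in total.

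Suppose next that $|e_t|<nu|z_{t+1}|$. Since $|d_t(\hat\mu_t)|\le|e_t|+Kb_t$, relation (A.2) gives

$$
|z_{t+1}|\le\varrho|z_t|+C_2\theta^2|z_{t+1}|+C_2b_t.
$$

Take $\theta$ small enough that $C_2\theta^2\le(1-\varrho)/4$. If $C_2b_t>(1-\varrho)|z_{t+1}|/4$, then $z_{t+1}^2\le Cb_t^2$. Otherwise $|z_{t+1}|\le\varrho_1|z_t|$, where $\varrho_1=2\varrho/(1+\varrho)<1$, and consequently $|e_t|\le nu|z_t|$. This case contributes at most $C\theta^4Z+\varrho_1^2H(nu)$.

Together, the two cases give

$$
H(u)\le C(n^{-1}+\theta^4)Z+\varrho_1^2H(nu)\qquad\text{whenever }nu\le\theta^2.
$$

If $C_1n^n\theta\le1$, we can iterate this inequality $n$ times from $u=C_1\theta^3$. We obtain

$$
\|Y\|^2\le C\big(n^{-1}+\varrho_1^{2n}+\theta^4\big)Z,\tag{A.8}
$$

where $C$ does not depend on $n$.

*Step 4: the loss due to tracking error.* Let $J_t=B+\bar g_td_t'(x_t)$, so that $|J_t|\le\varrho$. Expanding (A.4) at $x_t$ and using (A.3) gives

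$$
\Delta_{t+1}=J_t\Delta_t+A_tU_t+\zeta_t,\qquad|\zeta_t|\le C\big(\Delta_t^2+j_t+\tau Y_t^2+\tau|\Gamma_t|Y_t\big).
$$

Therefore

$$
\ell_t'(x_t)\Delta_t=\sum_{s<t}\ell_t'(x_t)J_{t-1}\cdots J_{s+1}\,(A_sU_s+\zeta_s).
$$

The factor $\ell_t'(x_t)J_{t-1}\cdots J_{s+1}$ depends only on the data and the index chains. The amplitude $A_s$ depends only on these and on $U_1,\dots,U_{s-1}$. Every term $\ell_t'(x_t)J_{t-1}\cdots J_{s+1}A_sU_s$ thus has mean zero. By (A.6) and Step 2,

$$
\sum_{t\le N}\mathsf E[\ell_t'(x_t)\Delta_t]\le C\theta^4Z+C\tau\big(\|Y\|^2+T\big),\qquad T:=\sum_{s<t\le N}\varrho^{t-1-s}\,\mathsf E\big[|\ell_t'(x_t)||\Gamma_s|Y_s\big].
$$

To bound $T$, we use the fact that a large score separates pilots with different gains. By (ii) and (A.2),

$$
G_t:=|\ell_t'(x_t)||\Gamma_t|\le K|\Gamma_td_t(\hat\mu_t)|+C|x_t-\hat\mu_t|\le C(|z_{t+1}|+|z_t|+j_t).
$$

Hence $\|G\|^2\le CZ$. Moreover,

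$$
|\ell_t'(x_t)||\Gamma_s|\le G_t+C\sum_{v=s+1}^t|\Gamma_v-\Gamma_{v-1}|.
$$

Let $\mathcal H_v$ be generated by all the data and all draws made before date $v$. Put $\omega_v=\mathsf E[\,|\Gamma_v-\Gamma_{v-1}|\mid\mathcal H_v]$ for $v\ge2$, and $\omega_1=0$. By (A.5), the first chain contributes to $\omega_v$ at most

$$
|\gamma_v^{I_v}-\gamma_{v-1}^{I_v}|+C\sum_kw_v(k)|m_v(I_v)-m_v(k)|.
$$

The second chain is treated in the same way. Jensen's inequality gives $\|\omega\|^2\le C(P+\|\chi\|^2)\le CZ$.

For $s<v$, the variable $Y_s$ is $\mathcal H_v$-measurable. Conditioning, and then summing over $t\ge v$, gives

$$
T\le C\sum_{s<v\le N}\varrho^{v-1-s}\,\mathsf E[(G_v+\omega_v)Y_s]\le C\sqrt Z\,\|Y\|.
$$

Also $\|Y\|\le\sqrt Z$. Taylor's theorem and Step 2 now yield

$$
\sum_{t\le N}\mathsf E[\ell_t(\lambda_t)-\ell_t(x_t)]\le C\theta^4Z+C\tau\sqrt Z\,\|Y\|.\tag{A.9}
$$

*Step 5: the Jensen gain.* The states $\mu_t$ and $\mu_t'$ depend only on $y_1,\dots,y_{t-1}$ and on draws independent of the data. By Step 1, $\mathsf E\ell_t(\mu_t')=\mathsf E\ell_t(\mu_t)$. Condition (iv) and $\tau\le1/2$ therefore give

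$$
\mathsf E\ell_t(x_t)\le\mathsf E\ell_t(\mu_t)-\frac{\tau}{4K}\,\mathsf Ez_t^2.
$$

Combine this with (A.7)–(A.9), and use $P\ge\tau P/(4K)$:

$$
\sum_{t\le N}\mathsf E\ell_t(\lambda_t)-\mathsf EM_N\le-\frac{\tau}{4K}(Z-1)+C\tau\Big\{\theta+\big(n^{-1}+\varrho_1^{2n}+\theta^4\big)^{1/2}\Big\}Z.
$$

Choose $n$ large and then $\theta$ small, so that the conditions of Step 3 hold and $C$ times the expression in braces is at most $1/(4K)$. The right-hand side is then at most $\tau/(4K)\le1$, which is the claim. ∎

### A.3. Proofs for Section 5: regret bounds

#### A.3.1. Proof of Proposition 5.1

*Step 1: the family.* For integers $J\ge0$ and $M\ge1$, put $n=2^J$ and cut $\{1,\dots,Mn\}$ into $M$ blocks of length $n$. For $0\le l<J$, let $\mathcal I_l$ be the $M2^l$ dyadic subintervals of length $n2^{-l}$. The Haar function $h_I$ equals $1$ on the first half of $I$, $-1$ on the second half, and $0$ elsewhere. For $l\ge0$, define the mesh

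$$
\delta_l=\frac{\varepsilon}{12}\,n^{-1/2}\,2^{l/4}.
$$

A *code* consists of $J$, $M$, an integer $k_b$ for each block, and an integer $k_I$ for each dyadic interval. Its path is

$$
\sum_{b=1}^M\delta_0k_b\mathbf 1_{\text{block }b}+\sum_{l<J}\sum_{I\in\mathcal I_l}\delta_lk_Ih_I,
$$

continued by its last value after date $Mn$. Let $q_m(k)=\tanh(m/2)e^{-m|k|}$, which is a probability mass function on $\mathbb Z$. Give the code the weight

$$
\frac{2^{-J-1}}{M(M+1)}\cdot\frac1{3(1+|k_1|)^2}\prod_{b=2}^Mq_1(k_b-k_{b-1})\prod_{l<J}\prod_{I\in\mathcal I_l}q_{l+1}(k_I).
$$

These weights sum to at most one. Keep the codes whose paths lie in $\mathcal A_{\varepsilon/2}$ and normalise, which only increases their weights.

*Step 2: rounding.* Fix $\gamma$, write $V=V_N(\gamma)$, and take $M=\lceil N/n\rceil$. Continue $\gamma$ by its last value. Let $a_b$ be its block means, and $c_I$ its coefficients on the functions $h_I$. Then

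$$
\sum_{b\ge2}|a_b-a_{b-1}|\le V,\qquad\sum_{I\in\mathcal I_l}|c_I|\le V\quad\text{for each }l.
$$

The first bound averages the variations of the $n$ subsequences of step $n$. The second holds because $|c_I|$ is at most the variation of $\gamma$ inside $I$.

Round each $a_b/\delta_0$, and each $c_I/\delta_l$ with $I\in\mathcal I_l$, to one of the two nearest integers without bias. Call the resulting code $\iota$. Its path has mean $\gamma$, and differs from $\gamma$ at every date by at most

$$
\delta_0+\sum_{l<J}\delta_l\le\frac{\delta_0\,n^{1/4}}{2^{1/4}-1}\le\frac\varepsilon2.
$$

The code is therefore among those retained. Rounding gives $\mathsf E|k_I|=|c_I|/\delta_l$ and $\mathsf E(\delta_lk_I-c_I)^2\le\delta_l|c_I|$. By orthogonality,

$$
\mathsf E\sum_{t\le N}(\gamma_t^\iota-\gamma_t)^2\le Mn\delta_0^2+\sum_{l<J}n2^{-l}\delta_lV\le C(M+V\sqrt n).
$$

We also have $|k_1|\le C\sqrt n$ and $|k_b-k_{b-1}|\le|a_b-a_{b-1}|/\delta_0+2$. Since $-\log\tanh(m/2)\le Ce^{-m}$ for $m\ge1$,

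$$
\mathsf E\log\frac1{\pi_\iota}\le C(J+M)+\frac V{\delta_0}+\sum_{l<J}\Big\{\frac{(l+1)V}{\delta_l}+CM2^le^{-l}\Big\}\le C(J+M+V\sqrt n).
$$

*Step 3: the block length.* Let $n$ be the largest power of two not exceeding $\max\{1,\min\{N,(N/V)^{2/3}\}\}$, with $N/0=\infty$. Then $J\le\log_2N$. Because $V\le CN$, we also have $M+V\sqrt n\le C(1+N^{1/3}V^{2/3})$. ∎

#### A.3.2. Proof of Theorem 5.2

Fix the data and put $\Phi(\gamma)=\sum_{t\le N}\ell_t(\lambda_t^\gamma)$. Along a segment $a=\gamma+uv$ in $\mathcal A^N$, let dots denote derivatives of the states in $u$. They vanish at date $1$ and satisfy

$$
\dot\lambda_{t+1}=(B+a_td_t')\dot\lambda_t+d_tv_t,\qquad\ddot\lambda_{t+1}=(B+a_td_t')\ddot\lambda_t+a_td_t''\dot\lambda_t^2+2d_t'v_t\dot\lambda_t.
$$

By (i) and (ii), both $\sum_t\dot\lambda_t^2$ and $\sum_t|\ddot\lambda_t|$ are at most $C\sum_tv_t^2$. The second derivative of $\Phi$ along the segment is $\sum_t(\ell_t''\dot\lambda_t^2+\ell_t'\ddot\lambda_t)$. Hence

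$$
\Phi(\gamma+v)\le\Phi(\gamma)+\langle\nabla\Phi(\gamma),v\rangle+C\sum_{t\le N}v_t^2.\tag{A.10}
$$

Fix $\gamma\in\mathcal A_\varepsilon^N$, write $V=V_N(\gamma)$, and take $v=\gamma^\iota-\gamma$ from Proposition 5.1. The linear term in (A.10) has mean zero over $\iota$. Moreover,

$$
\sum_{t=2}^N(\gamma_t^\iota-\gamma_{t-1}^\iota)^2\le CV+8\sum_{t\le N}v_t^2,\qquad V\le CN^{1/3}V^{2/3}.
$$

An infimum is at most an average, so

$$
\inf_i\Big\{\Phi(\gamma^i)+\sum_{t=2}^N(\gamma_t^i-\gamma_{t-1}^i)^2+\frac1\eta\log\frac1{\pi_i}\Big\}\le\Phi(\gamma)+C\big(\log N+N^{1/3}V^{2/3}\big).
$$

For almost every data sequence, this holds for all $\gamma\in\mathcal A_\varepsilon^N$ at once. Proposition 4.1, applied with margin $\varepsilon/2$, completes the proof. ∎

#### A.3.3. Proof of Corollary 5.3

The states $\lambda_t$ and $\lambda_t^\gamma$ are determined by past data and by draws independent of the data. Conditionally on these, the mean of the bounded variable $\ell_t(\lambda_t)-\ell_t(\lambda_t^\gamma)$ is the difference of the two divergences. Apply Theorem 5.2 and the concavity of $V\mapsto V^{2/3}$. ∎

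#### A.3.4. Proof of Theorem 5.4

We use the integration-by-parts argument behind the van Trees inequality [11].

*Step 1: a random instance.* Let $f(x)=2\cos^2(\pi x)\mathbf 1\{|x|\le1/2\}$. This density is continuously differentiable, with mean zero, variance $\sigma^2>0$ and finite Fisher information.

Divide time into blocks of length $n$. On block $b$, set $\gamma_t=g_b:=\gamma_0+\delta X_b$, where $\gamma_0$ is the midpoint of $\mathcal A$. Generate the data by $y_t=\lambda_t^\gamma+\epsilon_t$. All $X_b$ and $\epsilon_t$ are independent with density $f$.

For $\delta\le\delta_*$, where $\delta_*\in(0,1]$ is a small constant, the path $\gamma$ lies in $\mathcal A_\varepsilon$. Its variation is at most $\delta(\lceil N/n\rceil-1)$. By (1), the data lie in $\mathcal D$. Since $\epsilon_t$ is centred and independent of the past,

$$
\mathsf E\operatorname{Reg}_N(\gamma)=\frac12\sum_{t=1}^{N-1}\mathsf E(\lambda_{t+1}-\lambda_{t+1}^\gamma)^2.
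$$

*Step 2: one date.* Let $t$ be the $i$th date of block $b$. Dots denote derivatives of $\lambda^\gamma$ in $g_b$ with the data held fixed. They vanish up to the first date of the block, and within it

$$
\dot\lambda_{s+1}=(B-g_b)\dot\lambda_s+\epsilon_s.
$$

In particular, they are bounded. The joint density of $(g_1,\dots,g_b,y_1,\dots,y_t)$ is continuously differentiable with compact support. Its logarithmic derivative in $g_b$ is

$$
\Xi=\frac1\delta\,\frac{f'}{f}(X_b)-\sum_{s\le t}\frac{f'}{f}(\epsilon_s)\,\dot\lambda_s.
$$

The terms are orthogonal, so $\mathsf E\Xi^2\le C(\delta^{-2}+i)$.

Let $W=y_t-\lambda_t^{\gamma_0}$ be the forecast error of the constant gain $\gamma_0$. It is bounded and depends only on the data. Contraction gives $|W-\epsilon_t|\le C\delta$. The learner's state depends only on the data and its own draws, so integration by parts in $g_b$ yields

$$
\mathsf E\big[W(\lambda_{t+1}-\lambda_{t+1}^\gamma)\,\Xi\big]=\mathsf E[W\dot\lambda_{t+1}]\ge\sigma^2-C\delta\ge\sigma^2/2,
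$$

after decreasing $\delta_*$ if necessary. By Cauchy–Schwarz,

$$
\mathsf E(\lambda_{t+1}-\lambda_{t+1}^\gamma)^2\ge\frac1{C(\delta^{-2}+i)}.
$$

*Step 3: two choices of scale.* With $n=N$ and $\delta=\delta_*$, the path is constant and the expected regret is at least $(\log N)/C$.

If $V>0$, take instead $n=\lceil(N/V)^{2/3}\rceil$ and $\delta=\delta_*n^{-1/2}$. Then $V_N(\gamma)\le Nn^{-3/2}\le V$. The expected regret is at least $(N-1)/(Cn)$, which is at least a constant multiple of $N^{1/3}V^{2/3}$.

Use the instance with the larger bound. For some realisation of its data and comparator, the regret averaged over the learner's draws is at least that bound. ∎

## References

1. O. Anava, E. Hazan, S. Mannor. Online learning for adversaries with memory: price of past mistakes. *NeurIPS*, 2015.
2. R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
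3. D. Baby, Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. *COLT*, 2021.
4. D. Baby, Y.-X. Wang. Optimal dynamic regret in LQR control. *NeurIPS*, 2022.
5. K. Bhatia, K. Sridharan. Online learning with dynamics: a minimax perspective. *NeurIPS*, 2020.
6. F. Blasques, S. J. Koopman, A. Lucas. Information-theoretic optimality of observation-driven time series models for continuous responses. *Biometrika*, 2015.
7. F. Blasques, P. Gorgi, S. J. Koopman. Accelerating score-driven time series models. *Journal of Econometrics*, 2019.
8. D. Creal, S. J. Koopman, A. Lucas. Generalized autoregressive score models with applications. *Journal of Applied Econometrics*, 2013.
9. D. L. Donoho, I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 1998.
10. S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
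11. R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
12. A. C. Harvey. *Dynamic Models for Volatility and Heavy Tails*. Cambridge University Press, 2013.
13. D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. A regret-variance trade-off in online learning. *NeurIPS*, 2022.
14. Y. Li et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
15. F. Lillo, G. Livieri, G. Palmari. Online learning of scale parameters in score-driven filters. arXiv:2608.09218, 2026.
16. Y. Lin, J. A. Preiss, E. Anand, Y. Li, Y. Yue, A. Wierman. Online adaptive policy selection in time-varying systems: no-regret via contractive perturbations. arXiv:2210.12320, 2022.
17. G. Livieri, G. Palmari. Adaptive gain learning in score-driven filters: eligibility traces and quasi-traces. arXiv:2612.21960, 2026.
18. K. H. Schlag. Why imitate, and if so, how? *Journal of Economic Theory*, 1998.
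19. Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
20. Y.-H. Wang, P. Zhao, Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
21. Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
22. G. Zames, N. A. Shneydor. Dither in nonlinear systems. *IEEE Transactions on Automatic Control*, 1976.
23. L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
24. Y.-J. Zhang, P. Zhao, M. Sugiyama. Non-stationary online learning for curved losses: improved dynamic regret via mixability. *ICML*, 2025.
25. P. Zhao, Y.-H. Yan, Y.-X. Wang, Z.-H. Zhou. Non-stationary online learning with memory and non-stochastic control. arXiv:2102.03758, 2021.
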